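# Strict Bias/Variance Trade-offs with Locality: Local Mixup in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

*Local Mixup* trains a model on interpolations of pairs of samples, with weights that decrease with the distance between the two inputs. Its authors showed that, for periodic data in dimension 1, the variance of the optimal model tends to zero and is eventually nonincreasing in the number $K$ of neighbors. We prove that the variance strictly decreases and the bias strictly increases at *every* $K\ge1$, and we find the exact rate. We then extend the trade-off to every dimension $d$. On finite periodic grids, with trigonometric models, it holds for the exponential graph and every mixing law on $(0,1)$. For uniformly distributed inputs on a torus, with unconstrained models, it holds for the thresholded graph and $\mathrm{Beta}(\alpha,\alpha)$ mixing if and only if $\alpha\le d+2$.

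## 1 Introduction

A regularization parameter is expected to exchange variance for bias. It is easiest to interpret when each increase in regularization lowers the first and raises the second.

*Mixup* (Zhang et al., 2018) regularizes by training on convex combinations of samples. These virtual samples may conflict with the data (Guo et al., 2019). To limit such conflicts, Baena, Drumetz and Gripon (2022, 2024) proposed *Local Mixup*, in which a locality graph determines the weight of each pair.

Their main result (2022, Theorem 4.2) concerns $K$-nearest neighbor graphs on $\mathbb Z/n\mathbb Z$. It states that, as $K\to\infty$, the optimal model converges to the mean output and its variance is *eventually nonincreasing*. The theorem does not say how large $K$ must be, so it gives no guarantee in the local regime $K\ll n$. It gives neither monotonicity of the bias nor a rate. It covers neither higher dimensions nor the exponential graph used in their image experiments.

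Our contributions are the following:

- In their periodic setting, both bias and variance are strictly monotone from $K=1$ onwards. The variance is equivalent to an explicit multiple of $K^{-2}$ (Theorem 4.3).
- Strict monotonicity holds for all nondegenerate stationary outputs. For i.i.d. outputs, we replace their bounds of orders $K^{-2}$ and $K^{-1}$ by an exact equivalent (Theorem 4.5).
- On finite periodic grids of any dimension, the exponential graph gives a strict trade-off at every scale, with sharp rates (Theorem 4.7).
- On the continuous torus of dimension $d$, the thresholded graph gives a strict trade-off exactly when $\alpha\le d+2$ (Theorem 4.10).

## 2 Related Work

**Notations:** Inputs lie in $\mathbb R^d$, and the outputs $y(x)\in\mathbb R^q$ are periodic unless stated otherwise. Let $X$ be uniform over the training inputs of one period. The weight of a pair $(x,x+z)$ depends only on $z$, and $Z$ denotes a displacement drawn proportionally to this weight. With $X$, $Z$ and the mixing coefficient $\lambda$ independent, the normalized *Local Mixup* criterion is

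$$L(f)=\mathbb E\,\big\|f(X+\lambda Z)-(1-\lambda)y(X)-\lambda y(X+Z)\big\|^2. \tag{1}$$

A segment may be longer than a period, as in the limit $K\to\infty$ of Baena et al. We write $\bar y=\mathbb E\,y(X)$, and $A\asymp B$ when $A/B$ lies between two positive constants.

**Mixup and locality:** Carratino et al. (2022) describe *Mixup* as a transformation of the data followed by a perturbation. Chidambaram et al. (2022) express the optimal classifier as a local average of mixed labels, and Lemma 3.1 below is a computation of this kind. Yao et al. (2022) choose pairs by label similarity, and Bouniot et al. (2025) adapt the law of $\lambda$ to the similarity of the pair. To our knowledge, the only earlier result on monotonicity of the variance in the locality parameter is that of Baena et al. Our comparisons refer to the 2022 version of their paper.

**Our approach:** We view the minimizer of (1) as a filter and study one frequency at a time. We borrow three ingredients.

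- The induction in Lemma 4.2 is the usual proof of the olympiad inequality $\sum_{l\le N}F_l/l\ge F_N$ for subadditive sequences (Asian Pacific Mathematics Olympiad, 1999).
- Theorem 4.7 uses the monotonicity of normalized periodic Gaussians. Regev and Stephens-Davidowitz (2017) proved it for all lattices. For $\mathbb Z^d$ it follows from Jacobi's triple product.
- Lemma 4.8 amounts to the positivity of a fractional integral of a Bessel function. Such inequalities, and their link with complete monotonicity, were developed by Askey and Pollard (1974), Fields and Ismail (1975), Gasper (1975), and Cho and Chung (2021). We prove the case we need directly and claim no novelty for the inequality itself.

## 3 Mixup in dimension 1

Let the inputs be the integers, with $n$-periodic outputs $y_j$, and let $\lambda$ be uniform. Pairs at distance $l\ge1$ have weight $w_l\ge0$, where $0<\sum_l w_l<\infty$. As in the periodic analysis of Baena et al., no sample is paired with itself. Define

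$$P_ly(j)=\sum_{|k|<l}\frac{l-|k|}{l^2}\,y_{j+k}.$$

**Lemma 3.1.** *Criterion (1) has a unique minimizer among continuous $n$-periodic functions. It is affine on each $[j,j+1]$, and*

$$f(j)=\frac{\sum_l w_l\,P_ly(j)}{\sum_l w_l}.$$

*Proof.* Let $t_{i,l}$ be the affine function equal to $y_i$ at $i$ and to $y_{i+l}$ at $i+l$. The substitution $x=i+\lambda l$ shows that (1) is a positive multiple of

$$\int_0^n\sum_l\frac{w_l}{l}\sum_{i:\ i<x<i+l}\|f(x)-t_{i,l}(x)\|^2\,dx.$$

For $x\in(j,j+1)$, the inner sum has the $l$ terms $i=j-l+1,\dots,j$. The integrand is uniquely minimized by the weighted mean of the $t_{i,l}(x)$, which is affine on this interval. Its right limit at $j$ is the stated value, because

$$\frac1l\sum_{k=0}^{l-1}\Big[\Big(1-\frac kl\Big)y_{j-k}+\frac kl\,y_{j-k+l}\Big]=P_ly(j).$$

The left limit is obtained by replacing $t_{j,l}(j)$ with $t_{j-l,l}(j)$. Both equal $y_j$, so the pointwise minimizer extends continuously. ∎

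The graph with $K$ neighbors on each side has $w_l=\mathbf 1_{l\le K}$, so its minimizer is

$$f_K(j)=\frac1K\sum_{l=1}^K P_ly(j). \tag{2}$$

Equation (4) of Baena et al. instead gives equal weight to all closed segments containing $j$, without the Jacobian $1/l$. In our notation it reads

$$g_K(j)=\frac{2}{K(K+3)}\sum_{l=1}^K\big(y_j+l\,P_ly(j)\big). \tag{3}$$

The two differ: for $y_j=(-1)^j$ we get $f_2=y/2$ and $g_2=3y/5$. We treat both, so that our results cover the exact minimizer as well as the function in the original theorem. On the training inputs, $f_1=g_1=y$.

## 4 Local Mixup

### 4.1 Locality graphs as filters

We keep the definitions of Baena et al.

**Definition 4.1 (Bias and variance).**

$$\mathrm{Bias}^2(f)=\mathbb E\|f(X)-y(X)\|^2,\qquad \mathrm{Var}(f)=\mathbb E\|f(X)-\mathbb Ef(X)\|^2.$$

Expand $y(x)=\sum_\xi\hat y(\xi)e^{i\xi\cdot x}$ on the training inputs. We say that $f$ has *response* $m$ if $f(x)=\sum_\xi m(\xi)\hat y(\xi)e^{i\xi\cdot x}$ on these inputs. All our responses are real and satisfy $m(0)=1$. By Parseval's identity,

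$$\mathrm{Var}(f)=\sum_{\xi\ne0}m(\xi)^2\|\hat y(\xi)\|^2,\qquad \mathrm{Bias}^2(f)=\sum_{\xi\ne0}(1-m(\xi))^2\|\hat y(\xi)\|^2. \tag{4}$$

A strict trade-off for all nonconstant outputs therefore follows if each $m(\xi)$, $\xi\neq0$, lies in $[0,1]$ and is strictly monotone in the locality parameter. To compare exponential graphs, we use Chebyshev's association inequality.

**Lemma 4.1.** *Let $T$ be a nonconstant real random variable. Suppose the law of $T'$ has a strictly increasing density $r$ with respect to that of $T$. Then $\mathbb Eu(T')>\mathbb Eu(T)$ for every bounded, strictly increasing $u$.*

*Proof.* For independent copies $T_1,T_2$ of $T$, the difference equals $\frac12\mathbb E[(u(T_1)-u(T_2))(r(T_1)-r(T_2))]>0$. ∎

### 4.2 Low dimension

**Periodic setting**

The frequencies are $\theta\in\frac{2\pi}n\mathbb Z\cap(-\pi,\pi]$. For any $\theta\in[-\pi,\pi]\setminus\{0\}$, put

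$$b_l=\Big|\sum_{k=0}^{l-1}e^{ik\theta}\Big|=\Big|\frac{\sin(l\theta/2)}{\sin(\theta/2)}\Big|,\qquad F_l=\frac{b_l^2}{l}.$$

Expanding $b_l^2$ shows that $P_l$ has response $F_l/l$. The responses of $f_K$ and $g_K$ are thus

$$m_K(\theta)=\frac1K\sum_{l=1}^K\frac{F_l}{l},\qquad \mu_K(\theta)=\frac{\sum_{l=1}^K(1+F_l)}{\sum_{l=1}^K(1+l)}.$$

The terms $F_l$ oscillate with $l$, but both averages are monotone.

**Lemma 4.2.** *For $0<|\theta|\le\pi$, we have $1=m_1>m_2>\dots>0$ and $1=\mu_1>\mu_2>\dots>0$.*

*Proof.* Positivity and the initial values follow from $F_1=1$ and $F_l\ge0$. The triangle and Cauchy–Schwarz inequalities give

$$F_{k+l}\le\frac{(b_k+b_l)^2}{k+l}\le F_k+F_l.$$

For $k=1$, one of these is strict. If $l=1$, the first is strict because $b_2<2$. If $l\ge2$, the second is strict because $b_l/l<1=b_1$. Summing over $k+l=N$ yields

$$(N-1)F_N<2\sum_{l<N}F_l\qquad(N\ge2). \tag{5}$$

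Let $\Sigma_N=Nm_N$, so that $\Sigma_1=F_1$. If $N\ge 2$ and $\Sigma_l\ge F_l$ for all $l<N$, then

$$N\Sigma_N=\sum_{l\le N}F_l+\sum_{l<N}\Sigma_l\ \ge\ F_N+2\sum_{l<N}F_l\ >\ NF_N.$$

By induction, $m_N>F_N/N$ for all $N\ge2$. Hence $(N-1)m_{N-1}=Nm_N-F_N/N>(N-1)m_N$.

For the second sequence, (5) and $F_N<N$ give

$$\mu_{N-1}=\frac{N-1+\sum_{l<N}F_l}{(N-1)(N+2)/2}>\frac{2+F_N}{N+2}>\frac{1+F_N}{N+1}.$$

Since $\mu_N$ is a proper convex combination of the first and last quantities, $\mu_N<\mu_{N-1}$. ∎

**Theorem 4.3 (Strict trade-off in the periodic setting).** *Let $y$ be nonconstant and $n$-periodic, and let $(h_K)$ be either $(f_K)$ or $(g_K)$. For every $K\ge1$,*

$$\mathrm{Var}(h_{K+1})<\mathrm{Var}(h_K),\qquad \mathrm{Bias}^2(h_{K+1})>\mathrm{Bias}^2(h_K).$$

*As $K\to\infty$, we have $h_K(j)\to\bar y$ and $\mathrm{Bias}^2(h_K)\to\mathrm{Var}(y)$, with*

$$K^2\,\mathrm{Var}(f_K)\to\sum_{\theta\ne0}\left(\frac{|\theta|(2\pi-|\theta|)}{8\sin^2(\theta/2)}\right)^2\|\hat y(\theta)\|^2,\qquad K^2\,\mathrm{Var}(g_K)\to4\,\mathrm{Var}(y).$$

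*Moreover, $\mathrm{Var}(y)\le K^2\,\mathrm{Var}(f_K)\le2n^2\,\mathrm{Var}(y)$ for all $K\ge1$.*

*Proof.* Monotonicity follows from (4) and Lemma 4.2. The classical identity $\sum_{l\ge1}\sin^2(lt)/l^2=t(\pi-t)/2$, valid on $[0,\pi]$, shows that $Km_K(\theta)$ is nondecreasing from $1$ to the limit

$$c(\theta)=\frac{|\theta|(2\pi-|\theta|)}{8\sin^2(\theta/2)}.$$

Since $|\sin(\theta/2)|\ge|\theta|/\pi$ and $|\theta|\ge2\pi/n$, we have $c(\theta)\le\pi^2n/8<\sqrt2\,n$. Next, $\sum_{l\le K}F_l\le(1+\log K)/\sin^2(\theta/2)$, so $K\mu_K(\theta)\to2$. Substituting into the finite Fourier expansion and into (4) gives the remaining claims. ∎

The argument of Baena et al. aims at the pointwise inequality $g_{K+1}(j)^2\le g_K(j)^2$ for large $K$. This cannot hold in general. For positive outputs, the two functions are positive and have the same mean, so it would force $g_{K+1}=g_K$. The comparison does hold frequency by frequency, and in that form it extends to the exponential graph.

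**Corollary 4.4.** *For nonconstant periodic outputs and $w_l=e^{-al}$, the minimizer has strictly increasing variance and strictly decreasing bias as functions of $a>0$.*

*Proof.* With $\rho=e^{-a}$, the response at $\theta\ne0$ is

$$(1-\rho)\sum_{l\ge1}\rho^{l-1}\frac{F_l}l=\sum_{K\ge1}(1-\rho)^2K\rho^{K-1}\,m_K(\theta).$$

The coefficients on the right form a probability law on $K$. Increasing $\rho$ multiplies this law by a strictly increasing function of $K$. Apply Lemma 4.1 with $u(K)=-m_K(\theta)$, and then (4). ∎

**Random output setting**

Now let $(y_j)_{j\in\mathbb Z}$ be real and weakly stationary, and define $f_K$ and $g_K$ by (2) and (3). We write $\mathbb V$ for the variance over the random outputs.

**Theorem 4.5.** *Suppose $\mathbb E(y_1-y_0)^2>0$, and let $(h_K)$ be either $(f_K)$ or $(g_K)$. Then $\mathbb V[h_K(j)]$ is strictly decreasing and $\mathbb E(h_K(j)-y_j)^2$ is strictly increasing in $K\ge1$. For i.i.d. outputs of variance $\sigma^2>0$,*

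$$\mathbb V[f_K(j)]\sim\frac{5\sigma^2}{3K},\qquad \mathbb V[g_K(j)]\sim\frac{28\sigma^2}{27K}.$$

*Proof.* Let $\nu$ be the spectral measure of the centered process on $(-\pi,\pi]$. By assumption it is not concentrated at $0$. For $f_K$, the two quantities are $\int m_K^2\,d\nu$ and $\int(1-m_K)^2\,d\nu$, and likewise for $g_K$ with $\mu_K$. Lemma 4.2 gives the monotonicity.

Write $h_K(j)=\sum_kv_K(|k|)\,y_{j+k}$. For i.i.d. outputs,

$$\frac K{\sigma^2}\,\mathbb V[h_K(j)]=Kv_K(0)^2+2\int_0^1\big(Kv_K(\lceil Ku\rceil)\big)^2\,du.$$

In both cases $v_K(0)=O((1+\log K)/K)$, so the first term tends to $0$.

For $f_K$ and $k\ge1$, we have $Kv_K(k)=\sum_{l=k+1}^K(l-k)/l^2$. At $k=\lceil Ku\rceil$, this Riemann sum is at most $\log(1/u)$ and tends to $u-1-\log u$. By dominated convergence, the limit is

$$2\int_0^1(u-1-\log u)^2\,du=2\Big(\frac13-\frac32+2\Big)=\frac53.$$

For $g_K$ and $k\geq 1$, we have $Kv_K(k)=\frac2{K+3}\sum_{l=k+1}^K(1-k/l)\le2$. At $k=\lceil Ku\rceil$, this tends to $2(1-u+u\log u)$. The limit is

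$$8\int_0^1(1-u+u\log u)^2\,du=8\Big(\frac13-\frac5{18}+\frac2{27}\Big)=\frac{28}{27}.\qquad∎$$

This closes the gap between the bounds $16\sigma^2/K^2$ and $8\sigma^2/K$ of Baena et al. (2022, Theorem 4.4).

### 4.3 High dimension

When $d\ge2$, the segments between training points form a null set, and (1) does not determine an unconstrained model outside it. We therefore either fix the model class or let the inputs fill the space.

- **Grid setting.** The inputs are $(\mathbb Z/n\mathbb Z)^d$ and $Z\in\mathbb Z^d$. The models are the trigonometric polynomials $\sum_{\xi\in\Xi}c_\xi e^{i\xi\cdot x}$, with $c_\xi\in\mathbb C^q$ and $\Xi=\frac{2\pi}n\mathbb Z^d\cap(-\pi,\pi]^d$. This class interpolates any outputs in exactly one way.
- **Dense setting.** The input $X$ is uniform on $\mathbb R^d/\mathbb Z^d$, $y$ is square integrable, and every square-integrable model is allowed. Here $\Xi=2\pi\mathbb Z^d$.

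Let $\lambda$ have any law on $(0,1)$. Given $\lambda$, and independently of $Z$, let $S=\lambda$ with probability $1-\lambda$ and $S=1-\lambda$ otherwise. If $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$, the density of $S$ is $2(1-s)$ times that of $\lambda$, so $S\sim\mathrm{Beta}(\alpha,\alpha+1)$.

**Lemma 4.6.** *In both settings, if $Z$ is symmetric, then (1) has a unique minimizer. Its response is $m(\xi)=\mathbb E\cos(S\,\xi\cdot Z)$.*

*Proof.* Condition on $(\lambda,Z)$, apply Parseval's identity in $X$, and factor out $e^{i\lambda\xi\cdot Z}$. For a model with Fourier coefficients $c_\xi$, this gives

$$L(f)=\sum_{\xi\in\Xi}\mathbb E\,\Big\|c_\xi-\hat y(\xi)\big((1-\lambda)e^{-i\lambda\xi\cdot Z}+\lambda e^{i(1-\lambda)\xi\cdot Z}\big)\Big\|^2.$$

Each term is uniquely minimized by the corresponding expectation, which is $m(\xi)\hat y(\xi)$ by symmetry of $Z$. These coefficients are square summable because $|m|\le1$. ∎

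#### 4.3.1 Exponential graphs on finite grids

Let $f^{(a)}$ be the minimizer in the grid setting for the weights $e^{-a|z|}$, $z\in\mathbb Z^d$, where $|\cdot|$ is the Euclidean norm. The pair with $z=0$ has weight $1$.

**Theorem 4.7 (Strict trade-off in any dimension).** *Let $d\ge1$, let $y$ be nonconstant, and let $\lambda$ have any law on $(0,1)$. Then $\mathrm{Var}(f^{(a)})$ is strictly increasing and $\mathrm{Bias}^2(f^{(a)})$ is strictly decreasing in $a\in(0,\infty)$. On the training inputs, $f^{(a)}\to y$ as $a\to\infty$ and $f^{(a)}\to\bar y$ as $a\to0$.*

*For $a\le1$, with constants depending only on $n$ and $d$,*

$$\frac{\mathrm{Var}(f^{(a)})}{\mathrm{Var}(y)}\asymp\left(\mathbb E\Big[\Big(\frac a{a+S}\Big)^{d+1}\Big]\right)^2. \tag{6}$$

*For $\mathrm{Beta}(\alpha,\alpha)$ mixing and $a\to0$, this has order $a^{2\alpha}$ if $\alpha<d+1$, order $a^{2d+2}\log^2(1/a)$ if $\alpha=d+1$, and order $a^{2d+2}$ if $\alpha>d+1$.*

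*Proof.* Fix $t\in[-\pi,\pi]^d\setminus\{0\}$ and put $G_a(t)=\mathbb E\cos(t\cdot Z)$. We first consider Gaussian weights. The sum $\Theta_\tau(t)=\sum_{z\in\mathbb Z^d}e^{-\tau|z|^2}e^{it\cdot z}$ factorizes over the coordinates. Jacobi's triple product states that, for $0<\rho<1$,

$$\sum_{k\in\mathbb Z}\rho^{k^2}e^{iku}=\prod_{j\ge1}(1-\rho^{2j})(1+2\rho^{2j-1}\cos u+\rho^{4j-2}).$$

Taking $\rho=e^{-\tau}$, we get

$$R(\tau):=\frac{\Theta_\tau(t)}{\Theta_\tau(0)}=\prod_{k=1}^d\prod_{j\ge1}\left(1-\frac{\sin^2(t_k/2)}{\cosh^2((j-\frac12)\tau)}\right).$$

Hence $R$ takes values in $(0,1)$ and is strictly increasing.

We pass to exponential weights with the subordination formula

$$e^{-a|z|}=\frac a{2\sqrt\pi}\int_0^\infty e^{-\tau|z|^2}\,\tau^{-3/2}e^{-a^2/(4\tau)}\,d\tau.$$

By Fubini's theorem, $G_a(t)=\int R\,d\pi_a$, where $\pi_a$ is the probability law with density proportional to $\Theta_\tau(0)\,\tau^{-3/2}e^{-a^2/(4\tau)}$. For $a'>a$, the density $d\pi_{a'}/d\pi_a$ is proportional to $e^{-(a'^2-a^2)/(4\tau)}$, which is strictly increasing in $\tau$. Lemma 4.1 gives

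$$0<G_a(t)<G_{a'}(t)<1.$$

By Lemma 4.6, the response at $\xi\ne0$ is $\mathbb E\,G_a(S\xi)$, and $S\xi\in[-\pi,\pi]^d\setminus\{0\}$. Monotonicity now follows from (4). As $a\to\infty$, we have $\mathbb P(Z=0)\to1$, so the response tends to $1$.

For the rate, recall that the Fourier transform of $e^{-a|z|}$ on $\mathbb R^d$ is a constant times $a(a^2+|t|^2)^{-(d+1)/2}$. Poisson summation gives

$$G_a(t)=\frac{\sum_{k\in\mathbb Z^d}(a^2+|t+2\pi k|^2)^{-(d+1)/2}}{\sum_{k\in\mathbb Z^d}(a^2+|2\pi k|^2)^{-(d+1)/2}}.$$

Let $a\le1$. In both sums, the term $k=0$ is bounded below, and the total of the other terms is bounded above, by positive constants depending only on $d$. Each sum is therefore comparable to its term $k=0$, and $G_a(t)\asymp(a/(a+|t|))^{d+1}$. Since $2\pi/n\le|\xi|\le\pi\sqrt d$, this proves (6). The limit as $a\to0$ follows by dominated convergence.

For Beta mixing, splitting at $S=a$ shows that, as $a\to0$, the expectation in (6) has order

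$$a^\alpha+a^{d+1}\int_a^1s^{\alpha-d-2}\,ds.$$

This gives the three cases. ∎

#### 4.3.2 Thresholded graphs and the critical mixing law

We turn to the dense setting, with weights $\mathbf 1_{|z|\le\varepsilon}$ and $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$. Let $U$ be uniform in the unit ball of $\mathbb R^d$ and independent of $S$. By Lemma 4.6, the minimizer $f_\varepsilon$ has response $M_d(\varepsilon|\xi|)$, where

$$M_d(r)=\mathbb E\cos(rSU_1).$$

The function $M_d$ is entire and satisfies $M_d(0)=1$. It tends to $0$ as $r\to\infty$ by the Riemann–Lebesgue lemma.

**Lemma 4.8.** *If $0<\alpha\le d+2$, then $M_d$ is positive and strictly decreasing on $[0,\infty)$.*

*Proof.* We show that the Laplace transform of $-r^{2\alpha+1}M_d'(r)$ is completely monotone (CM), meaning that its derivatives satisfy $(-1)^kh^{(k)}\ge0$ on $(0,\infty)$ for all $k\geq0$. By Bernstein's theorem, the CM functions are the Laplace transforms of nonnegative measures. They are closed under products and under convergent positive mixtures.

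*Step 1: the transform.* Write $(x)_k$ for the rising factorial. The Beta moments are

$$\mathbb ES^{2k}=\frac{(\alpha)_{2k}}{(2\alpha+1)_{2k}},\qquad \mathbb EU_1^{2k}=\frac{(1/2)_k}{(d/2+1)_k}.$$

Expanding the cosine and differentiating gives

$$-M_d'(r)=\frac1{d+2}\sum_{k\ge0}\frac{(\alpha)_{2k+2}}{(2\alpha+1)_{2k+2}}\,\frac{(-1)^k\,r^{2k+1}}{4^k\,k!\,(d/2+2)_k}.$$

Put $A=\frac{\alpha+2}2$, $B=\frac{\alpha+3}2$ and $C=\frac{d+4}2$, so that $(\alpha)_{2k+2}=\alpha(\alpha+1)4^k(A)_k(B)_k$. For $p>1$, termwise integration is absolutely convergent and yields

$$-\int_0^\infty e^{-pr}r^{2\alpha+1}M_d'(r)\,dr=\frac{\alpha(\alpha+1)\Gamma(2\alpha+1)}{d+2}\,H(p), \tag{7}$$

where

$$H(p)=p^{-2\alpha-3}\,{}_2F_1(A,B;C;-p^{-2}).$$

Since $|M_d'|\le1$, both sides of (7) are analytic on $p>0$. So (7) holds for all $p>0$.

*Step 2: three CM functions.* For $T>0$, $\gamma\ge0$ and $0<\beta\le1$, the following functions of $p$ are CM:

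$$\big(p^2(p^2+T)\big)^{-\gamma},\qquad(1+T/p^2)^\gamma,\qquad p^{-1}(p^2+T)^{-\beta}. \tag{8}$$

If $h$ is one of the first two, then $\varphi=-h'/h$ is the Laplace transform of $2\gamma(1\pm\cos(\sqrt T r))\ge0$. Applying Leibniz's rule inductively to $-h'=\varphi h$ shows that $h$ is CM.

For $\beta=1$, the third function is the Laplace transform of $(1-\cos(\sqrt Tr))/T$. The case $\beta<1$ is a positive mixture of such functions, by the formula

$$x^{-\beta}=\frac{\sin\pi\beta}\pi\int_0^\infty\frac{v^{-\beta}}{x+v}\,dv$$

with $x=p^2+T$.

*Step 3: $H$ is CM.* For real $u$, $x\geq0$ and $0\le v\le C$, Euler's integral reads

$${}_2F_1(u,v;C;-x)=\mathbb E(1+Tx)^{-u},\qquad T\sim\mathrm{Beta}(v,C-v),$$

with $T=0$ if $v=0$ and $T=1$ if $v=C$.

If $\alpha\le d+1$, then $0<B\le C$. Taking $(u,v)=(A,B)$ gives

$$H(p)=\mathbb E\Big[p^{-1}(p^2+T)^{-1}\,\big(p^2(p^2+T)\big)^{-\alpha/2}\Big],$$

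which is CM by (8).

If $d+1<\alpha\le d+2$, we first apply Euler's transformation

$${}_2F_1(A,B;C;z)=(1-z)^{C-A-B}\,{}_2F_1(C-B,C-A;C;z).$$

Here $0\le C-A<C$. Put $\gamma=B-C>0$ and $\delta=A+B-C=\alpha-\frac{d-1}2$. Euler's integral with $(u,v)=(-\gamma,C-A)$ gives

$$H(p)=\Big(p^{-1}(p^2+1)^{-\delta/(d+2)}\Big)^{d+2}\ \mathbb E(1+T/p^2)^\gamma.$$

Since $0<\delta\le\frac{d+5}2\le d+2$ and $d+2$ is an integer, this is again CM by (8).

By (7), Bernstein's theorem and the uniqueness of Laplace transforms, $M_d'\le0$. As $M_d$ is analytic and nonconstant, it is strictly decreasing. Its limit is $0$, so it is positive. ∎

**Lemma 4.9.** *If $\alpha>d+2$, then $M_d$ takes negative values.*

*Proof.* The function $\xi\mapsto M_d(|\xi|)$ is the characteristic function of $SU$. The density of $SU$ vanishes outside the unit ball. Inside, it equals

$$\kappa(x)=c\int_{|x|}^1s^{\alpha-1-d}(1-s)^\alpha\,ds$$

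for some $c>0$. It is bounded and continuous, and $\kappa(0)-\kappa(x)=O(|x|^{\alpha-d})=o(|x|^2)$.

Suppose $M_d\ge0$. A nonnegative characteristic function of a bounded density is integrable, so Fourier inversion gives

$$\frac{\kappa(0)-\kappa(he_1)}{h^2}=(2\pi)^{-d}\int\frac{1-\cos(h\xi_1)}{h^2}\,M_d(|\xi|)\,d\xi.$$

Letting $h\to0$, Fatou's lemma forces $\int\xi_1^2M_d(|\xi|)\,d\xi=0$. This contradicts $M_d>0$ near $0$. ∎

These two lemmas locate the threshold.

**Theorem 4.10 (Sharp threshold).** *Consider the dense setting in dimension $d\ge1$, with the thresholded graph and $\mathrm{Beta}(\alpha,\alpha)$ mixing.*

1. *If $\alpha\le d+2$ and $y\in L^2$ is nonconstant, then, as $\varepsilon$ runs from $0$ to $\infty$, $\mathrm{Var}(f_\varepsilon)$ strictly decreases from $\mathrm{Var}(y)$ to $0$, and $\mathrm{Bias}^2(f_\varepsilon)$ strictly increases from $0$ to $\mathrm{Var}(y)$.*
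2. *If $\alpha>d+2$ and $y(x)=\cos(2\pi kx_1)$ for an integer $k\ge1$, then neither quantity is monotone in $\varepsilon$.*

*Proof.* The first claim follows from Lemma 4.8 and (4), with dominated convergence for the limits.

In the second case, put $r=2\pi k\varepsilon$. The variance is $M_d(r)^2/2$ and the squared bias is $(1-M_d(r))^2/2$. By Lemma 4.9, $M_d$ goes from $1$ through $0$ to a negative value, and then tends to $0$. So the variance vanishes and becomes positive again. The squared bias starts at $0$ and exceeds its limit $1/2$. ∎

For large $k$, this failure occurs at small $\varepsilon$, so it is not caused by segments winding around the torus. The positive part extends to other graphs.

**Corollary 4.11.** *Consider weights $\phi(\|z\|/\varepsilon)$, where $\phi\ge0$ is nonincreasing and $0<\int_{\mathbb R^d}\phi(\|z\|)\,dz<\infty$. The first conclusion of Theorem 4.10 holds for the Euclidean norm when $\alpha\le d+2$, and for every norm when $\alpha\le3$. In every dimension, the constant $3$ is optimal for the sup norm.*

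*Proof.* Decomposing the weight into its level sets gives $Z=\varepsilon RV$ in law, where $V$ is uniform in the unit ball of the norm and $R>0$ is independent of $V$. In the Euclidean case, the response is $\mathbb EM_d(\varepsilon R|\xi|)$ and Lemma 4.8 applies.

For any norm and $\xi\neq0$, the variable $\xi\cdot V$ has an even log-concave density, since marginals of log-concave densities are log-concave (Prékopa, 1973). This density is nonincreasing on $[0,\infty)$. So $\xi\cdot V$ has the law of $R'V'$, with $V'$ uniform on $[-1,1]$ and $R'>0$ independent of $V'$. The response is $\mathbb EM_1(\varepsilon RR')$, and Lemma 4.8 applies with $d=1$.

For the sup norm and $\phi=\mathbf 1_{[0,1]}$, the response at $2\pi ke_1$ is $M_1(2\pi k\varepsilon)$. The second part of Theorem 4.10, with $d=1$, shows that monotonicity fails when $\alpha>3$. ∎

## 5 Counterexamples

The following examples show why our theorems need their hypotheses.

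### 5.1 Low dimension

**Mixing law.** Among the laws $\mathrm{Beta}(\alpha,\alpha)$, only the uniform one gives the strict monotonicity of Theorem 4.3. In the proof of Lemma 3.1, the weight of each segment is now multiplied by the density of $\lambda$ at $(x-i)/l$.

If $\alpha<1$, the segments with endpoint $j$ dominate as $x\to j$. Then $f_K(j)=y_j$ for every $K$, and there is no trade-off.

If $\alpha>1$ and $K\ge2$, only the segments containing $j$ in their interior contribute in the limit. Take $n=4$ and $(y_0,\dots,y_3)=(1,0,-1,0)$. Then $f_2(j)=(y_{j-1}+y_{j+1})/2=0$ for all $j$. Both segments of length $3$ with $0$ in their interior carry the label $-1/3$ there. So $f_3(0)=-f_3(2)<0$, and $\mathrm{Var}(f_3)>\mathrm{Var}(f_2)$.

**Periodicity.** Take only the four inputs $0,1,2,3$, with outputs $(-3,0,0,3)$ and uniform $\lambda$. Mixing adjacent points reproduces the outputs. Mixing all distinct pairs keeps the two end values and gives $f(1)=-f(2)<0$, so the variance increases.

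### 5.2 High dimension

The exponential graph in Theorem 4.7 cannot be replaced by the thresholded one. Take $d=2$, $n=7$, uniform $\lambda$, and $y(x)=\cos(tx_1)$ with $t=6\pi/7$. The response at $\pm te_1$ is $\mathbb E\psi(tZ_1)$, where

$$\psi(u)=\mathbb E\cos(Su)=\frac{2(1-\cos u)}{u^2}\in[0,4/u^2],\qquad\psi(0)=1.$$

For $\varepsilon=\sqrt8$, the displacement is uniform on $\{-2,\dots,2\}^2$. The response is positive and at most $(1+10/t^2)/5<1/2$. Raising $\varepsilon$ to $3$ adds the points $(\pm3,0)$ and $(0,\pm3)$, over which $\psi(tz_1)$ averages at least $1/2$. The response therefore increases, and so does the variance.

## 6 Conclusion

In the periodic setting of Baena et al., every additional neighbor strictly lowers the variance and strictly raises the bias. The same trade-off holds in every dimension for exponential graphs on finite grids. For thresholded graphs on the continuous torus, it holds exactly when $\alpha\le d+2$, a range that includes the usual choices $\alpha\le1$.

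These results concern exact minimizers and translation-invariant inputs. Section 5 shows that a boundary can already break monotonicity, and we leave open whether an approximate version holds for irregular samples.
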